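# Concurrent Exploration within Logarithmic Switching Distance of a Single Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how different the policies of concurrent reinforcement learning agents need to be, measuring difference by the local switching cost of Bai et al. In an $H$-step episodic MDP with $S$ states and $A$ actions, machines that share one deterministic policy need order $HSA$ rounds, while machines with unrelated policies need about $H$. We show that $H$ rounds and polynomially many machines still suffice when each machine departs from a common policy in at most $2\log_2S+4$ of its $HS$ entries. With only $(\frac12-\delta)\log_2S$ entries, $HS^{\Omega(\delta^2)}$ rounds are necessary, however many machines there are.

The upper bound rests on a structural theorem. For any MDP and any $m$ nonnegative reward functions, a single deterministic policy lies within $2\log_2m+3$ local switches of a $\mathrm{poly}(m)$-approximately optimal policy for each of them. The number of switches is asymptotically optimal up to a factor of two, and a polynomial loss is unavoidable.

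## 1 Introduction

This paper studies concurrent reinforcement learning (RL) with *limited diversity*. Many machines explore copies of one MDP in parallel, but the policies they run at the same time must nearly coincide. We measure the distance between two policies by the local switching cost of Bai et al. [1], which counts the step-state pairs on which they differ.

The constraint arises wherever policies are expensive to approve or install. A multi-site trial runs one protocol, and each site-specific amendment needs its own review. An online service runs one production configuration, and an experiment overrides a few of its settings. In both cases one wants few rounds, each made up of small variations on one policy.

The constraint also lies between two well-understood regimes. In the concurrent algorithm of [1], all machines run the same deterministic policy, and order $HSA$ rounds are then unavoidable [4]. If they may run unrelated policies, $O(H)$ rounds are enough [4, 5], but those policies can disagree almost everywhere. The local switching cost was introduced to compare policies across time. We apply it across machines and ask:

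> *How many local switches must separate the machines for concurrency to have its full effect?*

To our knowledge this question has not been considered. The answer is $\Theta(\log S)$, whatever the horizon and the number of actions. Our contributions are the following.

- We define the *radius* of a concurrent algorithm, and the related notion of a *hub* policy (Section 2).
- We prove that any $m$ nonnegative rewards in any MDP have a hub of radius $2\log_2m+3$ that loses a factor $\mathrm{poly}(m)$ in value. Neither quantity depends on $H$, $S$ or $A$ (Section 4). The best bound of this kind that we can extract from earlier work has radius $m$.
- We give a concurrent algorithm of radius $2\log_2S+4$ that finds a near-optimal policy in $H$ rounds with polynomially many machines. It also has a guarantee for every smaller positive radius (Section 5).
- We show that both logarithmic radii are optimal up to constant factors (Section 7).

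The polynomial loss that we obtain has degree 46, and we have not optimized it. Our results therefore settle the order of the radius, but not the optimal number of machines.

### 1.1 Prior work

**Low switching cost and concurrent RL.** Concurrent PAC learning was studied by Guo and Brunskill [2]. Given enough machines sharing one policy, the algorithm of Bai et al. [1] takes $\widetilde O(H^3SA)$ rounds, which Zhang et al. [3] improved to $\widetilde O(H^2SA)$. Qiao et al. [4] explore with $O(HSA)$ deterministic policies. They also show that $\Omega(HSA)$ policy changes are necessary for sublinear regret when $S\le A^{H/2}$.

When a round may contain arbitrary policies, one can explore a whole layer per round, as in [4], Huang et al. [5], Zhang et al. [6] and Barnea et al. [7]. Lower bounds of $\widetilde\Omega(H)$ rounds in closely related models appear in [5, 6]. We borrow the layer-by-layer scheme from these works. None of them controls the distance between the policies of a round.

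**Limited randomization and rounding.** A classical fact about constrained MDPs is that $m$ expected rewards can be matched by a policy that randomizes at no more than $m$ states [8]. Feinberg and Rothblum [9] split randomized policies into deterministic ones that change one state at a time. This theory gives radius $m$ with loss $m$, and it is the starting point of our construction.

For deterministic transitions, our theorem is essentially the heavy path decomposition of Sleator and Tarjan [10]. Our rounding step follows the partial coloring method of Lovett and Meka [11]. It is closest to the work of Bansal [12], who shows that spare dimensions in iterated rounding can be traded for concentration. We prove the simple version we need.

## 2 Problem setup

We work with episodic MDPs of horizon $H$, with $S$ states, $A$ actions, transitions $P_h(y\mid x,a)$ and deterministic rewards $r_h(x,a)\in[0,1]$. The initial state $x_1$ is fixed; a random one is handled by prepending a step.

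A pair $z=(h,x)$ is a *node*, and a pair $e=(z,a)$ is an *edge*. Policies are deterministic unless stated otherwise, so a policy $\pi$ maps nodes to actions. We write $d^\pi(z)$ and $d^\pi(e)$ for the probabilities that $\pi$ visits $z$ and uses $e$. For a reward $f\ge0$ on the edges, let
$$V^\pi(f)=\langle f,d^\pi\rangle,\qquad V^\star(f)=\max_\pi V^\pi(f).$$
A policy is $\varepsilon$-optimal if $V^\pi(r)\ge V^\star(r)-\varepsilon$.

The results of Section 4 also allow *sub-stochastic* transitions, with $\sum_yP_h(y\mid x,a)\le1$. The missing mass ends the episode.

**Concurrent RL.** There are $M$ machines. In each *round*, every machine is assigned a policy and plays one independent episode in the unknown MDP. The data are pooled when the round ends.

### 2.1 Measuring diversity through local switching cost

As in [1], let $n_{\rm switch}(\pi,\pi')=|\{z:\pi(z)\ne\pi'(z)\}|$.

**Definition 1.** A concurrent algorithm has *radius* $\rho$ if in every round there is a base policy $\pi$ such that each machine's policy $\pi'$ satisfies $n_{\rm switch}(\pi,\pi')\le\rho$.

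**Definition 2.** A policy $\pi$ is a *hub of radius $\rho$ and loss $L$* for rewards $f_1,\dots,f_m$ if there are policies $\pi_1,\dots,\pi_m$ with
$$n_{\rm switch}(\pi,\pi_j)\le\rho\quad\text{and}\quad V^{\pi_j}(f_j)\ge V^\star(f_j)/L\qquad\text{for all }j.$$

**Remark.** The base policy may change freely between rounds. The algorithm of [1] has radius $0$, and radius $HS$ is no restriction. Small changes between consecutive policies do not imply a small radius, because a sequence of one-entry changes can drift far from its start.

## 3 Heavy paths for deterministic MDPs

The deterministic case explains why one might hope for a logarithm.

**Proposition 1** (after Sleator and Tarjan [10]). *If transitions are deterministic and $f_1,\dots,f_m$ are indicators of nodes, there is a hub of radius $\lfloor\log_2m\rfloor$ and loss $1$.*

To see this, keep one incoming edge for each reachable node other than the start, so that these nodes form a tree. Weight each node by the number of targets in its subtree, and let $\pi$ point to a heaviest child. Moving to any other child at least halves the weight. So the path to a reachable target disobeys $\pi$ at most $\log_2m$ times.

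With stochastic transitions this argument breaks down. A single trajectory may carry an exponentially small fraction of the probability of reaching a target. A policy may also need the right action at order $HS$ nodes at once, and different targets may prefer different actions at these nodes.

## 4 Hub policies for stochastic MDPs

We now construct a hub of logarithmic radius in any known MDP.

### 4.1 Algorithm description

**High-level idea.** We start from a randomized policy that serves every reward, and round it in $O(\log m)$ iterations. Each iteration removes a constant fraction of the remaining randomization. A reward whose value arrives through many randomized edges tends to survive an iteration. A reward whose value depends heavily on one edge may not. In that case we spend a local switch on this edge and replace the reward by the goal of reaching the edge's node.

**Flows and goals.** For a vector $\mu$ on the edges, the inflow at $z=(h,x)$ is
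$$I_z(\mu)=\begin{cases}\mathbf 1\{x=x_1\},&h=1,\\ \sum_{x',a}P_{h-1}(x\mid x',a)\,\mu(h-1,x',a),&h>1.\end{cases}$$
We say that $\mu$ is *conserved* at $z$ if $\sum_a\mu(z,a)=I_z(\mu)$. A *flow* is a nonnegative vector that is conserved at every node. Each $d^\pi$ is a flow.

A *goal* is an affine function of $\mu$ whose coefficients and constant term are nonnegative. Examples are $\langle f,\cdot\rangle$ and $I_z$.

**Menus.** A *menu* $U$ gives each node a nonempty set $U(z)$ of actions, and $\Pi(U)$ is the set of policies that choose from it. A node is *free* if $|U(z)|\ge2$. Let $F$ be the set of free nodes and $E$ the set of their menu edges. Put
$$k(U)=\sum_z(|U(z)|-1)=|E|-|F|,$$
so that $|F|\le k(U)$ and $|E|\le2k(U)$.

The pair $(U,\mu)$ is *proper* if $\mu$ is a flow that vanishes off $U$ and is positive on $E$. Suppose a flow $\mu'$ vanishes off $U$. To *trim* $U$ to $\mu'$, keep at each node the actions with positive flow, or any one action of $U(z)$ if there are none. The result is a proper pair.

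**Shares and retreats.** Fix a proper pair. On flows that vanish off $U$, every goal has a *reduced form* (Lemma 7)
$$g(\nu)=c_0+\sum_{e\in E}c_e\,\nu(e),\qquad c_0,c_e\ge0.\tag{1}$$
If $g(\mu)>0$, its *share vector* $s_g\in\mathbb R^E$ is given by $s_g(e)=c_e\mu(e)/g(\mu)$. This is the fraction of the value for which $e$ is the last free edge used. The entries are nonnegative and sum to at most $1$. For $z\in F$, write $s_z$ for the share vector of $I_z$.

If $s_g\ne0$, let $e=(z,a)$ maximize $s_g(e)$, breaking ties by a fixed order. The *retreat* of $g$ is the goal $g^\uparrow=c_eI_z$, and we say that it *lands on* $z$.

The *parent* of a free node $z$ is the node on which the retreat of $I_z$ lands. Parents lie at earlier steps, so this defines a forest on $F$. Its roots are the nodes with $s_z=0$.

**Perturbations.** For $u\in\mathbb R^E$, set $\mu_u(e)=(1+u_e)\mu(e)$ on $E$ and $\mu_u=0$ off $U$. Define its remaining entries, in increasing order of $h$, by conservation at the non-free nodes. Conservation at the free nodes holds when $u$ lies in the subspace
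$$\Lambda=\Big\{u:\ \sum_{a\in U(z)}u_{z,a}\,\mu(z,a)=I_z(\mu)\langle s_z,u\rangle\ \text{ for all }z\in F\Big\}.\tag{2}$$

---

**Algorithm 1: Round and Retreat**

**Input:** a known MDP and rewards $f_1,\dots,f_m\ge0$. Discard any reward with $V^\star(f_j)=0$.

**Initialize:** $g_j\leftarrow\langle f_j,\cdot\rangle$. Find a proper pair with $k(U)\le m$ and $g_j(\mu)\ge V^\star(f_j)/m$ for all $j$ (Lemma 9).

**While** $k=k(U)\ge1$:

1. Choose weights $w_j\propto(V^\star(f_j)/g_j(\mu))^{1/3}$ that sum to $1$.
2. Split $F$ into three classes by depth modulo $3$ in the forest. Let $Z$ be a smallest class, and call its nodes *anchors*.
3. For each $j$, form the chain $g_j^0=g_j$, $g_j^{i+1}=(g_j^i)^\uparrow$, with share vectors $s_j^i$. Stop at the first index $t_j$ at which $s_j^{t_j}=0$ or the retreat has landed on an anchor.
4. Obtain $u$ from Lemma 10, applied to
$$\Lambda_Z=\{u\in\Lambda:\langle s_z,u\rangle=0\text{ for all }z\in Z\},\qquad \Gamma=\frac{k}{360}\sum_jw_j\sum_{i<t_j}\frac{s_j^i(s_j^i)^\top}{\|s_j^i\|_2^2}.$$
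5. Replace each $g_j$ by the first $g_j^i$ with $\langle s_j^i,u\rangle\ge-\frac12$. Replace $\mu$ by $\mu_u$, and trim $U$ to it.

**Return** the only policy in $\Pi(U)$.

---

### 4.2 Radius and loss guarantee

**Theorem 2** (Every MDP has a hub of logarithmic radius). *For any possibly sub-stochastic MDP and any rewards $f_1,\dots,f_m\ge0$, Algorithm 1 returns a hub of radius $2\log_2m+3$ and loss $(3m)^{46}$.*

Thus stochastic transitions cost only about a factor of two in radius over Proposition 1. The hub and the policies $\pi_j$ are computed with polynomially many operations on real numbers. Section 6 outlines the proof, and Appendix A gives it in full.

### 4.3 Guarantee for undirected exploration

A policy that plays uniformly at random can be a factor $A^{\Omega(H)}$ worse than optimal at reaching a state. Around a hub, undirected noise loses only a quasi-polynomial factor.

**Corollary 3.** *Every MDP has a deterministic policy $\pi$ with the following property. Let $\bar\pi$ follow $\pi$, except that at each step it plays a uniformly random action with probability $1/(H+1)$. Then for every edge $e$,*
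$$d^{\bar\pi}(e)\ \ge\ \frac{\max_{\pi'}d^{\pi'}(e)}{3\,(3HS)^{46}\,((H+1)A)^{2\log_2(HS)+4}}.$$

The proof is in Appendix B.

## 5 Application: concurrent RL with small radius

We return to an unknown MDP. To explore step $h$, we compute a hub for reaching its states in the model learned for the earlier steps. Each machine applies the switches for one target state, and one more switch to try an action there.

**Theorem 4** (Logarithmic radius suffices for $H$ rounds). *Let $\rho\ge1$, $\varepsilon\in(0,H]$ and $p\in(0,1)$. Put*
$$m=\min\big\{S,\max\{1,\lfloor2^{(\rho-4)/2}\rfloor\}\big\},\qquad L=(3m)^{46},\qquad \ell=\log(3HS^2A/p).$$
*There is an algorithm of radius $\rho$ that, with probability at least $1-p$, returns an $\varepsilon$-optimal policy after*
$$O\Big(H+\frac{HS}{2^{\rho/2}}+\frac{H^5S^4AL\ell}{\varepsilon^2M}\Big)$$
*rounds. If $\rho\ge2\log_2S+4$ and $M\ge10H^4S^4AL\ell/\varepsilon^2$, it uses exactly $H$ rounds.*

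The proof is in Appendix C.

**Comparison with existing concurrent algorithms.** The table gives the number of rounds when $M$ is a sufficiently large polynomial.

| Radius | Rounds | Source |
|---|---|---|
| $0$ | $\widetilde O(H^3SA)$, $\widetilde O(H^2SA)$, $O(HSA)$ | [1], [3], [4] respectively |
| unrestricted | $O(H)$ | [4, 5] |
| $S+1$ | $H$ | layer-by-layer exploration combined with [8] |
| $2\log_2S+4$ | $H$ | Theorem 4 |
| $(\frac12-\delta)\log_2S$ | at least $HS^{2\delta^2}$ for large $S$ | Theorem 5 |

Theorem 4 matches the round count of the unrestricted algorithms with an exponentially smaller radius. The price is a larger polynomial in the total number of episodes.

## 6 Proof overview of Theorem 2

An iteration must shrink $k(U)$ by a constant factor. It may spend only a constant number of switches per reward, and lose only a constant factor in value on average. Three observations make this possible.

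(i) *A goal that is easy to damage is cheap to retreat from.* A perturbation $u$ multiplies the value of $g$ by $1+\langle s_g,u\rangle$, and our rounding keeps $\langle s_g,u\rangle^2$ of order $\|s_g\|_2^2$ on average. So goals are damaged with frequency $O(\|s_g\|_2^2)$. A retreat costs one switch and a factor of at most $\|s_g\|_2^{-2}$ (Lemma 8). The product of the two is a constant.

(ii) *Anchors keep retreats short.* The retreated goal may be damaged too, and a chain of retreats could run back through all $H$ steps. We prevent this by preserving the inflow at the anchors exactly. Every chain then ends within three retreats, and the anchors consume only a third of the available dimensions.

(iii) *The remaining dimensions pay for the rounding.* Partial coloring (Lemma 10) converts nearly all of them into deleted actions, which leaves at most $0.35\,k(U)$.

Since $0.35<2^{-3/2}$, there are about $\frac23\log_2m$ iterations, with three switches each.

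## 7 Lower bounds on the radius

**Theorem 5.** *Let $S,A\ge2$, $D=\lfloor\log_2S\rfloor$, $H\ge2D$ and $\varepsilon<H/2$. Suppose an algorithm of radius $\rho$, with any number of machines, uses at most $R$ rounds and on every MDP returns an $\varepsilon$-optimal policy with probability at least $1/2$. Then*
$$R\ \ge\ \frac12\Big\lfloor\frac H{2D}\Big\rfloor\Big(\frac1{4q}-1\Big),\qquad\text{where}\quad q=2^{-D}\sum_{0\le i\le\rho}\binom Di.$$

Fix $\delta>0$ and let $\rho\le(\frac12-\delta)\log_2S$. Hoeffding's inequality gives $q\le S^{-2\delta^2/\ln2+o(1)}$, so $R\ge HS^{2\delta^2}$ for large $S$. Together with Theorem 4, this places the smallest radius that allows $HS^{o(1)}$ rounds between $(\frac12-o(1))\log_2S$ and $2\log_2S+4$.

If $\rho=o(\log S)$, then $R\ge HS^{1-o(1)}$. So a sublogarithmic radius is hardly better than radius $1$, for which Theorem 4 gives $O(HS)$ rounds with enough machines.

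The structural theorem has matching limitations.

**Proposition 6.** *Let $m\ge2$.*

*(a) There are an MDP and $m$ rewards for which every hub of finite loss has radius at least $\lfloor\log_2m\rfloor$.*

*(b) For every $\rho$ and every $L<m$, there are an MDP and $m$ rewards with no hub of radius $\rho$ and loss $L$.*

Both proofs are in Appendix D.

## 8 Conclusion

We used the local switching cost to measure diversity among concurrent agents. A radius of order $\log S$ is necessary and sufficient for exploring an episodic MDP in about $H$ rounds. The reason is that heavy path decomposition extends from trees to stochastic MDPs, at a polynomial loss in value.

Three questions remain open: (1) whether radius $O(\log m)$ is compatible with loss $m^{1+o(1)}$; (2) what the exact constant in front of $\log_2S$ is; (3) whether a logarithmic radius also allows $\sqrt K$ regret over $K$ episodes in few rounds.

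## References

[1] Y. Bai, T. Xie, N. Jiang, Y.-X. Wang. Provably efficient Q-learning with low switching cost. NeurIPS 2019. arXiv:1905.12849.

[2] Z. Guo, E. Brunskill. Concurrent PAC RL. AAAI 2015.

[3] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020. arXiv:2004.10019.

[4] D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML 2022. arXiv:2202.06385.

[5] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: lower bound and optimality. ICLR 2022. arXiv:2202.06450.

[6] Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS 2022. arXiv:2210.08238.

[7] I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

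[8] E. A. Feinberg, A. Shwartz. Constrained discounted dynamic programming. *Mathematics of Operations Research* 21, 1996.

[9] E. A. Feinberg, U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research* 37, 2012.

[10] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26, 1983.

[11] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44, 2015.

[12] N. Bansal. On a generalization of iterated and randomized rounding. STOC 2019. arXiv:1811.01597.

## Appendix A: Proof of Theorem 2

Section A.1 collects facts about menus and retreats, and Section A.2 proves the partial coloring lemma. Section A.3 analyzes one iteration, and Section A.4 combines the iterations. All norms are Euclidean.

### A.1 Basics

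**Lemma 7** (Reduced forms and perturbations). *Let $(U,\mu)$ be proper.*

*(a) Every goal $g$ has a reduced form (1), depending linearly on $g$. It is valid for all $\nu$ that vanish off $U$ and are conserved at the non-free nodes. For $g=I_z$, it involves only edges at steps earlier than $z$.*

*(b) If $g(\mu)>0$, then $g(\mu_u)=g(\mu)(1+\langle s_g,u\rangle)$. If $u\in\Lambda$ and $u\ge-1$, then $\mu_u$ is a flow.*

*(c) For such $u$, let $U'$ be $U$ trimmed to $\mu_u$. Then*
$$k(U')\le\dim\{v\in\Lambda:\ v_e=0\text{ whenever }u_e=-1\}.$$

*Proof.* (a) Delete the terms of $g$ that are off the menu. Then, for $h=H,\dots,1$ and each non-free node $z$ at step $h$, replace the variable of its single menu edge by $I_z(\nu)$. Each substitution keeps the coefficients nonnegative and introduces only edges of the previous step.

(b) Both $\mu$ and $\mu_u$ satisfy the hypothesis of (a), and (1) gives the identity. Applying it to $I_z$ for $z\in F$ shows that (2) is exactly conservation of $\mu_u$ at the free nodes. Nonnegativity holds on $E$ because $u\ge-1$, and on the other edges by induction on $h$.

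(c) Let $E^+=\{e\in E:u_e>-1\}$, and let $F^+$ be the set of nodes of these edges. Then $k(U')=|E^+|-|F^+|$.

If $z\in F\setminus F^+$, then $I_z(\mu_u)=0$ by conservation. Since $\mu_u$ is positive on $E^+$, the reduced form of $I_z$ has no coefficient on $E^+$. Hence both sides of equation (2) for $z$ vanish on vectors supported in $E^+$. The subspace in question is therefore cut out of $\mathbb R^{E^+}$ by at most $|F^+|$ equations. ∎

**Lemma 8** (Cost of a retreat). *Let $(U,\mu)$ be proper, and let $g$ be a goal with $g(\mu)>0$ and $s_g\ne0$. Then*
$$g^\uparrow(\mu)\ge\|s_g\|^2g(\mu).$$
*Moreover, for every $\pi\in\Pi(U)$ there is $\pi'\in\Pi(U)$ with $n_{\rm switch}(\pi,\pi')\le1$ and $g(d^{\pi'})\ge g^\uparrow(d^\pi)$.*

*Proof.* Let $e=(z,a)$ be the edge that defines the retreat. The shares sum to at most $1$, so the largest one satisfies $s_g(e)\ge\|s_g\|^2$. The first claim follows from
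$$g^\uparrow(\mu)=c_eI_z(\mu)\ge c_e\mu(e)=s_g(e)g(\mu).$$

Let $\pi'$ agree with $\pi$ except that $\pi'(z)=a$. Then $\pi'\in\Pi(U)$, so (1) applies to $d^{\pi'}$. The action at $z$ does not affect the probability of reaching $z$. Therefore
$$g(d^{\pi'})\ge c_e\,d^{\pi'}(e)=c_eI_z(d^\pi)=g^\uparrow(d^\pi).\qquad∎$$

The next lemma is the classical limited randomization argument [8], in our notation.

**Lemma 9** (Initialization). *There is a proper pair with $k(U)\le m$ and $\langle f_j,\mu\rangle\ge V^\star(f_j)/m$ for all $j$.*

*Proof.* Let $\mu$ be the average of the flows of optimal policies for the $f_j$, and trim the full menu to it.

Suppose $k(U)>m$. Then $\dim\Lambda\ge|E|-|F|>m$, so some nonzero $u\in\Lambda$ is orthogonal to the share vectors of all the rewards. Rescale it, changing its sign if necessary, so that $\min_eu_e=-1$. Passing to $\mu_u$ and trimming preserves every $\langle f_j,\mu\rangle$ and strictly decreases $k(U)$. Repeat until $k(U)\le m$. ∎

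### A.2 Partial coloring

**Lemma 10.** *Let $\Lambda'\subseteq\mathbb R^E$ be a subspace, let $\Gamma$ be a positive semidefinite matrix, and let $b=500$. There is $u\in\Lambda'\cap[-1,b]^E$ such that*

*(a) $b^2\,|\{e:u_e=b\}|+u^\top\Gamma u\le(2b+1)|E|$;*

*(b) the space $W(u)=\{v\in\Lambda':v_e=0\text{ whenever }u_e\in\{-1,b\}\}$ has dimension at most $\operatorname{tr}\Gamma$.*

*Proof.* Define
$$\varphi(u)=\sum_e(u_e^2-2bu_e)-u^\top\Gamma u,$$
and start from $u=0$.

Suppose $\dim W(u)>\operatorname{tr}\Gamma$. The sum of $v^\top\Gamma v$ over an orthonormal basis of $W(u)$ is at most $\operatorname{tr}\Gamma$. So some unit vector $v\in W(u)$ has $v^\top\Gamma v<1$, and $\varphi$ is convex on the line $u+\mathbb Rv$.

This line meets $[-1,b]^E$ in a segment with $u$ in its relative interior. Move to an endpoint at which $\varphi$ is at least $\varphi(u)$. Coordinates in $\{-1,b\}$ stay there, and at least one more joins them. So after at most $|E|$ moves, (b) holds and $\varphi(u)\ge0$.

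On $[-1,b]$, the function $y^2-2by$ is at most $2b+1$, and at $y=b$ it equals $-b^2$. Hence
$$0\le\varphi(u)\le(2b+1)|E|-b^2\,|\{e:u_e=b\}|-u^\top\Gamma u,$$
which is (a). ∎

### A.3 Analysis of one iteration

**Lemma 11.** *Suppose an iteration of Algorithm 1 starts from a proper pair $(U,\mu)$ and goals with $g_j(\mu)>0$. Then it is well defined. It produces a proper pair $(U',\mu')$ with $\Pi(U')\subseteq\Pi(U)$, and goals with $g_j'(\mu')>0$, such that:*

*(a) $k(U')\le0.35\,k(U)$;*

*(b) for every $j$ and $\pi\in\Pi(U)$, there is $\pi'\in\Pi(U)$ with $n_{\rm switch}(\pi,\pi')\le3$ and $g_j(d^{\pi'})\ge g_j'(d^\pi)$;*

*(c) $\sum_jw_j\big(g_j(\mu)/g_j'(\mu')\big)^{1/3}\le2^{21}$.*

*Proof.* A retreat that lands on $z$ is a positive multiple of $I_z$, so its share vector is $s_z$. After its first retreat, a chain therefore follows parents in the forest. Among a node, its parent and its grandparent, one meets a root or an anchor. Hence $t_j\le3$, and so $\operatorname{tr}\Gamma\le k/120$.

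The last share vector of a chain is zero or belongs to an anchor. Since $u\in\Lambda_Z$, we have $\langle s_j^{t_j},u\rangle=0$. Step 5 thus selects some index $i_j\le t_j\le3$. By Lemma 7(b), $\mu'=\mu_u$ is a flow.

(a) Lemma 10(a) and $|E|\le2k$ give
$$|\{e:u_e=b\}|\le\frac{2002\,k}{500^2}\le\frac k{120}.$$
The space $W(u)$ is obtained from the subspace in Lemma 7(c) by adding one equation per anchor and one per coordinate with $u_e=b$. Also $|Z|\le|F|/3\le k/3$. Therefore
$$k(U')\le\dim W(u)+|Z|+\frac k{120}\le\frac k{120}+\frac k3+\frac k{120}=0.35\,k.$$

(b) Apply the second part of Lemma 8 successively to $g_j^{i_j-1},\dots,g_j^0$. This uses $i_j\le3$ switches.

(c) Let
$$Y_j=\sum_{i<t_j}\frac{\langle s_j^i,u\rangle^2}{\|s_j^i\|^2}.$$
By Lemma 10(a), $\frac k{360}\sum_jw_jY_j=u^\top\Gamma u\le2002\,k$. Hence $\sum_jw_jY_j\le720720$.

By Lemmas 7(b) and 8,
$$g_j'(\mu')\ \ge\ \tfrac12\,g_j^{i_j}(\mu)\ \ge\ \tfrac12\,g_j(\mu)\prod_{i<i_j}\|s_j^i\|^2\ >\ 0.$$
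For $i<i_j$ we have $\langle s_j^i,u\rangle<-\frac12$, so $\sum_{i<i_j}\|s_j^i\|^{-2}\le4Y_j$. Pad the numbers $\|s_j^i\|^{-2}$, $i<i_j$, with ones until there are three. The AM–GM inequality gives
$$\Big(\frac{g_j(\mu)}{g_j'(\mu')}\Big)^{1/3}\le2^{1/3}\Big(1+\frac43Y_j\Big).$$
The $w$-average of the right side is at most $2^{1/3}\cdot960961<2^{21}$. ∎

### A.4 Completing the proof

Let $T$ be the number of iterations. Write $U_t$, $\mu_t$ and $g_{j,t}$ for the menu, flow and goals after $t$ of them. The output $\pi$ is the only policy in $\Pi(U_T)$, so $d^\pi=\mu_T$.

**Part I: Radius.** By Lemmas 9 and 11(a), $k(U_t)\le2^{-3t/2}m$. If $T\ge1$, then $k(U_{T-1})\ge1$. Hence
$$T\le\tfrac23\log_2m+1.$$

Fix $j$. Starting from $\pi$, apply Lemma 11(b) to iterations $T,T-1,\dots,1$ in turn. Each application is valid because $\Pi(U_t)\subseteq\Pi(U_{t-1})$. We obtain a policy $\pi_j$ with
$$n_{\rm switch}(\pi,\pi_j)\le3T\le2\log_2m+3,\qquad V^{\pi_j}(f_j)=g_{j,0}(d^{\pi_j})\ge g_{j,T}(\mu_T).$$

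**Part II: Loss.** Define
$$\Phi_t=\sum_j\Big(\frac{V^\star(f_j)}{g_{j,t}(\mu_t)}\Big)^{1/3}.$$
Lemma 9 gives $\Phi_0\le m^{4/3}$. With the weights of Step 1, Lemma 11(c) says that $\Phi_{t+1}\le2^{21}\Phi_t$. Thus for every $j$,
$$\frac{V^\star(f_j)}{V^{\pi_j}(f_j)}\le\Phi_T^3\le2^{63T}m^4\le2^{63}m^{46}\le(3m)^{46}.$$
For a discarded reward, take $\pi_j=\pi$. ∎

## Appendix B: Proof of Corollary 3

Let $\pi$ be the hub from Theorem 2 for the $HS$ indicators of nodes, and fix $e=(z,a)$. Take the policy that the hub provides for $z$, and set its action at $z$ to $a$. The resulting policy $\pi_e$ is within $\rho=2\log_2(HS)+4$ switches of $\pi$, and
$$d^{\pi_e}(e)\ge(3HS)^{-46}\max_{\pi'}d^{\pi'}(e).$$

Consider any trajectory of $\pi_e$. At a node where $\pi_e$ agrees with $\pi$, the policy $\bar\pi$ takes the same action with probability at least $H/(H+1)$. At each of the at most $\rho$ other nodes, it does so with probability $1/((H+1)A)$. Since $(H/(H+1))^H\ge1/3$, the trajectory is at least $\frac13((H+1)A)^{-\rho}$ times as likely under $\bar\pi$ as under $\pi_e$. Summing over the trajectories that use $e$ proves the claim. ∎

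## Appendix C: Proof of Theorem 4

**Algorithm description.** Let $N=\lceil9H^4S^3L\ell/\varepsilon^2\rceil$. The algorithm builds a sub-stochastic model $(\widehat P,\widehat r)$ one step at a time. Write $\widehat d^{\,\pi}$ and $\widehat V^\pi$ for visit probabilities and values in this model. Note that $\widehat d^{\,\pi}(h,x)$ depends only on $\widehat P_1,\dots,\widehat P_{h-1}$. Let $\theta_h(x)=\max_\pi\widehat d^{\,\pi}(h,x)$.

---

**Algorithm 2: Concurrent exploration around hubs**

Partition the states into $\lceil S/m\rceil$ groups of size at most $m$. For $h=1,\dots,H$, and for each group $G$:

1. In the current model, compute a base policy and policies $\pi_x$, $x\in G$, within $\rho-1$ switches of it, such that $\widehat d^{\,\pi_x}(h,x)\ge\theta_h(x)/L$.
2. For each $x\in G$ and each action $a$, play $N$ episodes of $\pi_x$ with its action at $(h,x)$ set to $a$. Spread all these episodes over $\lceil|G|AN/M\rceil$ rounds.
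3. Among the $N$ episodes for $(x,a)$, let $n$ be the number that visit $(h,x)$, and let $n(y)$ be the number of those that move on to $y$. If $n=0$, set $\widehat P_h(\cdot\mid x,a)=0$ and $\widehat r_h(x,a)=0$. Otherwise set $\widehat r_h(x,a)=r_h(x,a)$ and
$$\widehat P_h(y\mid x,a)=\Big[\frac{n(y)}n-\sqrt{\frac{\ell}{2n}}\Big]_+.$$

Return an optimal policy $\widehat\pi$ of the final model.

---

**Radius and rounds.** If $m=1$, Step 1 takes an optimal reaching policy as the base. If $m\ge2$, then $2\log_2m+3\le\rho-1$, and Step 1 is Theorem 2 applied to the indicators of $(h,x)$, $x\in G$. All these policies share arbitrary actions after step $h$. Step 2 adds one switch, so the radius is $\rho$.

The number of rounds is at most $H\lceil S/m\rceil+HSAN/M$, and $\lceil S/m\rceil\le1+8S\,2^{-\rho/2}$. This gives the stated bound. Under the final hypotheses of the theorem, $m=S$ and $M\ge SAN$, so each step $h$ takes one round.

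**Concentration.** Fix $(h,x,a)$, and condition on the data collected for earlier steps, which determine $\pi_x$. Consider the following two statements.

- If $Nd^{\pi_x}(h,x)\ge8\ell$, then $n\ge Nd^{\pi_x}(h,x)/2$.
- If $n\ge1$, then $|n(y)/n-P_h(y\mid x,a)|\le\sqrt{\ell/(2n)}$ for all $y$.

By the Chernoff bound, the first fails with probability at most $e^{-\ell}$. By Hoeffding's inequality, conditionally on which episodes visit $(h,x)$, the second fails with probability at most $2Se^{-\ell}$. So with probability at least $1-p$, both hold for all $(h,x,a)$. Assume this from now on. Then $\widehat P\le P$ entrywise, and hence $\widehat d^{\,\pi}\le d^\pi$ for all $\pi$.

**Missing mass.** Let $\kappa=L\ell/N$ and $\gamma_h(x,a)=1-\sum_y\widehat P_h(y\mid x,a)$. We claim that
$$\gamma_h(x,a)\le3S\sqrt{\kappa/\theta_h(x)}\qquad\text{whenever }\theta_h(x)>0.\tag{3}$$
If $\theta_h(x)<8\kappa$, the right side exceeds $1$. Otherwise $Nd^{\pi_x}(h,x)\ge N\theta_h(x)/L\ge8\ell$, so $n\ge N\theta_h(x)/(2L)$. In that case
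$$\gamma_h(x,a)\le2S\sqrt{\ell/(2n)}\le2S\sqrt{\kappa/\theta_h(x)},$$
which proves (3).

For any policy $\pi$, we have $\widehat d^{\,\pi}(h,x)\le\theta_h(x)$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_x\widehat d^{\,\pi}(h,x)\,\gamma_h(x,\pi(h,x))\le3S\sqrt\kappa\sum_x\sqrt{\widehat d^{\,\pi}(h,x)}\le3S^{3/2}\sqrt\kappa\le\frac\varepsilon{H^2}.\tag{4}$$
The left side is the mass that the model loses at step $h$. Therefore
$$\sum_x\big(d^\pi(h,x)-\widehat d^{\,\pi}(h,x)\big)\le\frac{(h-1)\varepsilon}{H^2}.$$

**Value.** We have $0\le r_h-\widehat r_h\le\gamma_h$, because $\gamma_h(x,a)=1$ when $n=0$. Combining this with (4) and the last display, every $\pi$ satisfies
$$0\le V^\pi(r)-\widehat V^\pi=\langle r,\,d^\pi-\widehat d^{\,\pi}\rangle+\langle r-\widehat r,\,\widehat d^{\,\pi}\rangle\le\sum_{h=1}^H\frac{h\varepsilon}{H^2}\le\varepsilon.$$
For an optimal policy $\pi^\star$, it follows that $V^{\widehat\pi}(r)\ge\widehat V^{\widehat\pi}\ge\widehat V^{\pi^\star}\ge V^\star(r)-\varepsilon$. ∎

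## Appendix D: Proofs of the lower bounds

### D.1 Construction for Theorem 5

Let $B=\lfloor H/(2D)\rfloor$, and draw secret words $\omega_1,\dots,\omega_B\in\{0,1\}^D$ independently and uniformly. Divide the first $BD$ steps into $B$ blocks of length $D$.

Within a block, the state records the binary word typed so far. Action $1$ appends a $0$, and every other action appends a $1$. At the last step of block $i$, the completed word is compared with $\omega_i$. If they agree, the agent continues from the empty word. Otherwise it enters an absorbing state with no reward.

An agent that passes all blocks earns $1$ at each of the remaining $H-BD\ge H/2$ steps, and there are no other rewards. Each step uses at most $2^{D-1}+1\le S$ states. Since $\varepsilon<H/2$, an $\varepsilon$-optimal policy must type every secret word.

For a base policy $\pi$, let $C_i(\pi)$ be the set of words typed in block $i$ by policies within $\rho$ switches of $\pi$. Such a word is determined by the positions at which its next bit differs from the bit that $\pi$ would append to the current prefix. There are at most $\rho$ such positions, so $|C_i(\pi)|\le q2^D$.

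### D.2 Proof of Theorem 5

It suffices to bound the success probability over the secret words for each fixed value of the algorithm's internal randomness. Let $\pi^1,\dots,\pi^R$ be the base policies, and treat the output as the base $\pi^{R+1}$ of an extra round.

Keep a pointer $i$, initially $1$. In round $t$, while $i\le B$, *probe* whether $\omega_i\in C_i(\pi^t)$.

- If the probe succeeds, reveal $\omega_i$, increase $i$, and probe again in the same round.
- If the probe fails, end the round.

The probe outcomes and revealed words determine every trajectory of the round. Indeed, the blocks before the pointer are known, and after a failed probe no machine passes the block at the pointer. By induction, they also determine the next base policy.

Condition on $\omega_1,\dots,\omega_{i-1}$. Up to its first success, block $i$ is then probed with a fixed sequence of sets, each of size at most $q2^D$. So $\omega_i$ is revealed within its first $s$ probes with probability at most $sq$.

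Suppose the output is $\varepsilon$-optimal. Then every word is revealed, and no probe fails in round $R+1$. At most $R$ probes fail in total, so at least $B/2$ words are each revealed within $2R/B+1$ probes. The expected number of such words is at most $Bq(2R/B+1)$. By Markov's inequality, the success probability is at most $2q(2R/B+1)$. Requiring this to be at least $1/2$ gives
$$R\ge\frac B2\Big(\frac1{4q}-1\Big).\qquad∎$$

### D.3 Proof of Proposition 6

(a) Take a deterministic binary tree of depth $D=\lfloor\log_2m\rfloor$. Let the rewards be the indicators of its leaves, repeated if necessary. Given $\pi$, consider the leaf reached by disobeying $\pi$ at every level. Any policy with positive value for this leaf differs from $\pi$ at $D$ or more nodes.

(b) Take $H=2$ and $A=m$, and let the second state be uniform on $S$ states. Let $f_j$ pay $1$ for playing action $j$ at step $2$, so that $V^\star(f_j)=1$. Any policy $\pi$ plays some action $j$ at no more than $S/m$ states of step $2$. Every policy within $\rho$ switches of $\pi$ then has value at most $1/m+\rho/S$ for $f_j$. This is less than $1/L$ when $S$ is large. ∎
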